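\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{Nearly Tight Round--Bit Trade-offs for Distributed Compositional Optimization Problems with Linear Aggregative Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper asks how far the Jacobians exchanged in distributed compositional optimization can be compressed. Each of $n$ agents holds a private matrix $A_j\in\R^{p\times d}$ with $d\le p$, and the agents seek an $\epsilon$-stationary point of $f(\frac1n\sum_jA_jx)$. The smooth nonconvex outer function $f$ is known to all of them, and local computation is free. We fix the smoothness constant, the initial gap and the bound on $\|A_j\|$, allow $f$ a sufficiently large Lipschitz constant, and take $\epsilon$ small. On a ring, exchanging vectors solves the problem in $\OO(n\epsilon^{-2})$ rounds with $\tilde{\OO}(p\epsilon^{-2})$ bits per link. Exchanging Jacobians solves it in $\OO(n)$ rounds with $\tilde{\OO}(dp)$ bits per link. We prove that there is essentially nothing in between. If $d\ge C\epsilon^{-2}\log^2(1/\epsilon)$, there is an outer function for which every randomized protocol with at most $cn\epsilon^{-2}$ rounds sends $\Omega(dp/\log^3(1/\epsilon))$ bits over some link. No span condition or compressor model is assumed. For rings with $B$-bit messages and all $C\le d\le p$, we show that the optimal number of rounds is $\min\{\epsilon^{-2}(n+p/B),\,n+dp/B\}$ up to logarithmic factors.

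\section{Introduction}

Compositions of averages arise in policy evaluation and risk-averse learning \cite{wang2017}, and in multi-agent versions of these tasks the inner average runs over a network \cite{yang2022}. Zhao and Liu \cite{zhao2022} study the resulting problem with aggregative structure, which is to minimize $\frac1n\sum_if_i(\frac1n\sum_jg_j(x))$ when $f_j$ and $g_j$ belong to agent $j$. We consider its simplest case,
\begin{equation}\label{model}
\min_{x\in\R^d}\ h(x):=f\Big(\frac1n\sum_{j=1}^nA_jx\Big),
\end{equation}
where $f:\R^p\to\R$ is public and only agent $j$ knows $A_j\in\R^{p\times d}$. A lower bound for (\ref{model}) is also a lower bound for the general stochastic problem. The policy evaluation example of \cite{zhao2022} has a similar form, with a common outer function, affine inner functions and $p>d$.

The method D-ASCGD of \cite{zhao2022} tracks the averaged Jacobian, so it sends a matrix with $dp$ entries in every round. Its variant CD-ASCGD compresses this matrix. Chen et al.\ \cite{chen2023} point out the cost of forming full Jacobians and work with matrix--vector products instead. It is therefore natural to ask what the Jacobian messages are worth. For (\ref{model}) the full Jacobian is worth a great deal, since the agents can stop communicating once they have averaged it. The question is whether a compressed Jacobian keeps part of this benefit.

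The usual lower bounds do not answer this question. The bounds for decentralized nonconvex optimization in \cite{lu2021,yuan2022} build on the chain function of Carmon et al.\ \cite{carmon2020} and apply to zero-respecting or linear-span methods. The bounds under compression of Huang et al.\ \cite{huang2022} and under bandwidth constraints of Tyurin \cite{tyurin2026} also restrict the method, and they prescribe how messages are compressed. For arbitrary messages, Tsitsiklis and Luo \cite{tsitsiklis1987} prove that convex minimization needs $\Omega(d\log(1/\epsilon))$ bits. Arjevani and Shamir \cite{arjevani2015} prove that one-round protocols for convex quadratics need $\Omega(d^2)$ bits, and they ask for assumption-free bounds for several rounds. Babichenko et al.\ \cite{babichenko2019} bound the communication needed for local search on graphs, where each party holds an arbitrary table of values. The one-round bound of \cite{arjevani2015} is the closest result to ours that we know of.

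In this paper we determine the trade-off between rounds and bits for (\ref{model}) on rings when $d\le p$, up to logarithmic factors. Let $T=\Delta C_gL_f/\epsilon^2$ be the order of the iteration count of gradient descent. The constants are defined in Assumption \ref{ass:obj}. For the lower bounds we assume that $C_f\ge L_f\Delta$ and that $T$ and $d$ exceed an absolute constant. Gradient descent needs $\OO(nT)$ rounds and $\tilde\OO(pT)$ bits per link. Theorem \ref{thm:lower} shows that, when $d\ge CT\log^2T$, reducing the number of rounds by a large enough constant factor already costs $\Omega(dp/\log^3T)$ bits on some link. This is nearly the cost of sending the whole Jacobian, which reduces the number of rounds to $\OO(n)$. The lower bound covers all randomized protocols and extends to any network that contains two large groups of agents far from each other. Theorem \ref{thm:ring} deduces the optimal number of rounds on a ring for every bandwidth.

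The proof encodes a pointer-chasing problem \cite{nisan1993} in the matrices. The difficulty is that $f$ is public, so it can recognize progress only through the single vector $\frac1n\sum_jA_jx$. A chain as in \cite{carmon2020} keeps all of its $T$ links active at the end, and giving each link its own block of the Jacobian leaves only $dp/T^2$ entries per block. We construct a function that forces order $T$ consecutive steps with only $\OO(\log T)$ blocks. It imitates the pebbling of a binary tree \cite{paterson1970}, and it has bounded curvature and no premature stationary point. The other tools are adapted from known ones: small-bias sets \cite{naor1993} used as a low-discrepancy gadget \cite{cfkmp2021}, the sampling argument of Nisan and Zuckerman \cite{nisan1996}, Ilmanen's insertion lemma \cite{ilmanen1993}, and the simulation of a network by two parties \cite{nanongkai2011}. We prove the versions that we need.

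Section \ref{sec:upper} describes the model and two protocols. Section \ref{sec:hard} constructs the hard instances, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:ring} treats rings with limited bandwidth. All lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $[m]=\{1,\dots,m\}$, and $\odot$ for the entrywise product. Logarithms have base $2$. In the body of the paper, the letters $c,C$ and the constants in $\OO(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde\OO(\cdot)$ hides logarithmic factors. The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=[n]$, and its edges are called links. An undirected edge, such as an edge of a ring, counts as two links.

\section{Vector and Jacobian protocols}\label{sec:upper}

We work with the following class of problems.

\begin{ass}[Objective function]\label{ass:obj}{\rm
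Let $L_f,C_f,C_g,\Delta$ be positive.
\begin{itemize}
\item[(a)] $\nabla f$ is $L_f$-Lipschitz, $\|\nabla f(y)\|^2\le C_f$ for all $y$, and $f(0)-\inf f\le\Delta$.
\item[(b)] $\|A_j\|^2\le C_g$ for all $j\in\mathcal V$.
\end{itemize}}
\end{ass}
These problems satisfy Assumption 1 of \cite{zhao2022} with noiseless oracles. We put $L=C_gL_f$ and $T=L\Delta/\epsilon^2$. The function $h$ is $L$-smooth.

A \emph{protocol} runs for $K$ synchronous rounds and may depend on $f$, the network and all parameters. In each round, each agent sends a message over each outgoing link. The message is an arbitrary function of the agent's matrix, the messages it received in earlier rounds, and a shared random string. At the end, agent $i$ outputs a point $x_i$. The protocol is \emph{$\epsilon$-accurate for $f$} if
\[
\PP(\|\nabla h(x_i)\|\le\epsilon)\ge 2/3
\]
for every $i$ and all matrices satisfying Assumption \ref{ass:obj}(b). It has \emph{load} at most $S$ if, for each link and each random string, the sequence of all messages on that link takes at most $2^S$ values as the matrices vary. For example, a $K$-round protocol with $B$-bit messages has load at most $KB$.

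On an undirected connected network, fix a breadth-first spanning tree. Averages are collected at its root, and broadcasts start there. The two basic protocols are as follows.

\begin{algorithm}[H]
\caption{Vector protocol}\label{alg:vec}
\begin{algorithmic}[1]
\STATE The root sets $x=0$.
\LOOP
\STATE Broadcast $\tilde x\approx x$, with error at most $\epsilon/(32L)$.
\STATE Collect $\tilde y\approx\frac1n\sum_jA_j\tilde x$, with error at most $\epsilon/(32\sqrt{C_g}L_f)$.
\STATE Broadcast $\tilde v\approx\nabla f(\tilde y)$, with error at most $\epsilon/(32\sqrt{C_g})$.
\STATE Collect $\tilde g\approx\frac1n\sum_jA_j^\intercal\tilde v$, with error at most $\epsilon/32$.
\STATE If $\|\tilde g\|\le\epsilon/2$, tell all agents to output $\tilde x$. Otherwise set $x\leftarrow x-\tilde g/L$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Jacobian protocol}\label{alg:jac}
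\begin{algorithmic}[1]
\STATE Collect and broadcast $\tilde A\approx\frac1n\sum_jA_j$, with error at most $\sqrt{C_g}/(12T)$.
\STATE Each agent runs gradient descent on $x\mapsto f(\tilde Ax)$ from $0$ with stepsize $1/(4L)$, and outputs the first iterate whose gradient has norm at most $\epsilon/2$.
\end{algorithmic}
\end{algorithm}

Their analysis is routine.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{ass:obj} holds, $d\le p$, $T\ge2$, and $\mathcal G$ is undirected and connected with diameter $D_{\mathcal G}\ge1$. Put $\Lambda=\log(npT)$. Both protocols are $\epsilon$-accurate.
\begin{itemize}
\item[(a)] Algorithm \ref{alg:vec} runs in $\OO(TD_{\mathcal G})$ rounds with load $\OO(Tp\Lambda)$. With $B$-bit messages it runs in $\OO(T(D_{\mathcal G}+p\Lambda/B))$ rounds.
\item[(b)] Algorithm \ref{alg:jac} runs in $\OO(D_{\mathcal G})$ rounds with load $\OO(dp\Lambda)$. With $B$-bit messages it runs in $\OO(D_{\mathcal G}+dp\Lambda/B)$ rounds.
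\end{itemize}
\end{thm}
\begin{proof}
We use the fact that $\|\nabla f(y)\|^2\le2L_f\Delta$ whenever $f(y)\le f(0)$.

In Algorithm \ref{alg:vec}, $\tilde g$ is within $\epsilon/8$ of both $\nabla h(x)$ and $\nabla h(\tilde x)$. Hence the output is $\epsilon$-stationary, and each step decreases $h$ by at least $\|\tilde g\|^2/(4L)$. There are thus at most $16T$ steps, and their total length is at most $8\Delta/\epsilon$. It follows that every vector to be rounded has norm at most $\OO(T)$ times its permitted error.

In Algorithm \ref{alg:jac}, the descent inequality shows that the output satisfies $f(\tilde Ax)\le f(0)$ and $\|x\|\le4\Delta/\epsilon$. Therefore
\[
\|\nabla h(x)-\tilde A^\intercal\nabla f(\tilde Ax)\|\le\frac{\sqrt{C_g}}{12T}\Big(\sqrt{2L_f\Delta}+\sqrt{C_g}L_f\frac{4\Delta}{\epsilon}\Big)=\frac{\sqrt{2T}+4T}{12T}\,\epsilon\le\frac\epsilon2 .
\]

In both protocols it suffices to round each entry to a common grid. After a shift, the entries and their sums over the agents are nonnegative integers of $\OO(\Lambda)$ bits, which gives the loads. With $B$-bit messages, concatenate the entries into one integer and stream it along the tree, least significant bits first, adding on the way. An integer of $M$ bits is then collected or broadcast in $\OO(D_{\mathcal G}+M/B)$ rounds.
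\end{proof}

The lower bound uses only the following property of the network.

\begin{ass}[Network]\label{ass:net}{\rm
There are disjoint sets $\mathcal V_1,\mathcal V_2\subset\mathcal V$, each of size at least $n/4$, such that every directed path from one to the other has at least $D\ge1$ links. At most $\nu$ links in total leave $\mathcal V_1$ or leave $\mathcal V_2$.}
\end{ass}
On a ring, two opposite arcs of $\lceil n/4\rceil$ agents give $D\ge n/8$ and $\nu=4$.

\section{Hard instances}\label{sec:hard}

Fix integers $J\ge1$, $w$ and $q$, and put
\begin{equation}\label{params}
m=2^{J+1}-1,\quad s=100(J+10),\quad Q=sq,\quad N=(2J+1)sw,\qquad\text{where } 10^7m\le w\le q .
\end{equation}
We first construct the objective functions on $\R^N$, then the matrices, and finally the outer function.

\textbf{The objective functions.}
Take the complete binary tree of height $J$, whose leaves have height $0$. Number its nodes $1,\dots,m$ in post-order, so that the root is $m$. If $v$ has left child $v_0$ and right child $v_1$, then
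\begin{equation}\label{postorder}
v=v_1+1,\qquad\text{and the first leaf of the subtree of $v_1$ is $v_0+1$.}
\end{equation}
Split $x\in\R^N$ into $2J+1$ \emph{registers} $x_r\in\R^{[s]\times[w]}$. The root has its own register. For each height $j<J$, the left children of height $j$ share one register and the right children share another. Let $r(v)$ be the register of $v$. Put $\rho_j=2^{3j/4}$, and write $\rho(v)=\rho(r)=\rho_j$ for nodes and registers of height $j$.

An \emph{address} is a tuple $\alpha\in[w]^s$. Let $e_\alpha\in\R^{[s]\times[w]}$ be the unit vector with entries $s^{-1/2}$ at the positions $(l,\alpha_l)$, $l\in[s]$. A \emph{route} $u=(u_1,\dots,u_m)$ assigns an address to each node, with $u_1=(1,\dots,1)$. We set $u_{m+1}=u_1$.

Let $\kappa=10^{-6}$. Fix a $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi'<0$ on $(0,1)$, and $\chi=0$ on $[1,\infty)$. Given a route, define
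\[
t_v(x)=\big\|x_{r(v)}/\rho(v)-e_{u_v}\big\|^2
\]
and the four \emph{profiles}
\[
\gamma_v=\chi\Big(\frac{t_v}\kappa-1\Big),\qquad\theta_v=\chi\Big(\frac{t_v}\kappa-2\Big),\qquad\sigma_v=\chi\Big(\frac{t_v}{4\kappa}\Big),\qquad\pi_v=\chi\Big(\frac{t_v}{10}\Big).
\]
Note that $\gamma_v>0$ implies $\theta_v=1$. Let $M_0=2$ and $M_j=2M_{j-1}+2\rho_j$. For a leaf $v$, put $\Psi_v=\sigma_v+\pi_v$. For a node $v$ of height $j\ge1$, put
\begin{equation}\label{recursion}
\begin{aligned}
Z_v&=\Psi_{v_0}+\gamma_{v_0}\Psi_{v_1}+\rho_j\gamma_{v_0}\gamma_{v_1}\pi_v,\\
\Psi_v&=\rho_j\sigma_v+\theta_v(M_j-\rho_j)+(1-\theta_v)Z_v .
\end{aligned}
\end{equation}
One may read $\Psi_v$ as a reward. Finishing the left child unlocks the right subtree, and finishing both children pulls the register of $v$ toward its address. Once that register arrives, $\theta_v$ pays the whole reward of the subtree, so the lower registers can be used again.

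Write $\Psi^u=\Psi_m$. Let $\Phi(x)=\sum_r\rho(r)\varphi(\|x_r\|/\rho(r))$, where $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{0,t-1\}\}$. Then $\Phi\ge0=\Phi(0)$, the gradient of $\Phi$ is $1$-Lipschitz, and $\|\nabla\Phi\|^2\le2J+1\le m$. The objective function will be $\Phi-\Psi^u$.

\begin{lem}\label{lem:tree}
There are absolute constants $C_0,c_0>0$ such that the following hold for every route.
\begin{itemize}
\item[(a)] $0\le\Psi_v\le M_j\le13\cdot2^j$ for every node $v$ of height $j$, and $\|\nabla^2\Psi^u\|\le C_0$.
\item[(b)] If $t_m(x)\ge\kappa$, then $\|\nabla(\Phi-\Psi^u)(x)\|\ge c_0$.
\end{itemize}
\end{lem}
Thus every approximate stationary point nearly reveals the last address $u_m$.

\textbf{The matrices.}
Call the $N$ coordinates $(r,l,i)$ of $\R^N$ \emph{columns}, where $r$ is a register, $l\in[s]$ and $i\in[w]$. Let $\Xi$ be the set of arrays $a$ that assign a vector in $\{\pm1\}^q$ to each column. For $a\in\Xi$, let $A(a)$ be $q^{-1/2}$ times the block diagonal matrix with one $q\times w$ block for each pair $(r,l)$, whose columns are $a_{r,l,1},\dots,a_{r,l,w}$. Put
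\[
A(a,b)=\tfrac12\big(A(a)+A(b)\big).
\]
A node $v$ and an address $\alpha$ select the $s$ columns $I(v,\alpha)=\{(r(v),l,\alpha_l):l\in[s]\}$. For such a set $I$, let $a_I\in\{\pm1\}^Q$ be the concatenation of the corresponding vectors, and put $z_{v,\alpha}=a_{I(v,\alpha)}\odot b_{I(v,\alpha)}$.

A \emph{label} is a triple $(v,\alpha,\beta)$ consisting of a node and two addresses. To each label we attach a list $\mathcal C_{v,\alpha,\beta}$ of $2^{Q/4}$ words in $\{\pm1\}^Q$. Let $\omega_{v,\alpha,\beta}$ be the density of a uniformly chosen entry of this list with respect to the uniform distribution on $\{\pm1\}^Q$. A triple $(a,b,u)$ is \emph{admissible} if
\begin{itemize}
\item[(i)] $\|A(a)\|\le8$ and $\|A(b)\|\le8$;
\item[(ii)] $z_{v,u_v}\in\mathcal C_{v,u_v,u_{v+1}}$ for every $v$;
\item[(iii)] whenever $(\alpha,\beta)\ne(u_v,u_{v+1})$, the word $z_{v,\alpha}$ has Hamming distance at least $Q/8$ from every word of $\mathcal C_{v,\alpha,\beta}$.
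\end{itemize}
So the columns at the address of $v$ certify that address and point to the next one.

Draw a random route as follows. For $v=2,\dots,m$ and independently for $l\in[s]$, the $l$-th entry of $u_v$ is uniform among the elements of $[w]$ that are not the $l$-th entry of an earlier address. There are always at least $w/2$ choices, and the sets $I_v:=I(v,u_v)$ are disjoint. For $0\le k\le m$, let $\PP_k$ be the law of $(a,b,u)$ in which $u$ is drawn in this way and, given $u$, the pair $(a,b)$ has density
\begin{equation}\label{density}
\prod_{v=1}^k\omega_{v,u_v,u_{v+1}}(z_{v,u_v})
\end{equation}
with respect to the uniform distribution on $\Xi\times\Xi$. This density is at most $2^{mQ}$, and it involves only $u_1,\dots,u_{k+1}$. The hard distribution is $\PP_m$.

\begin{lem}\label{lem:code}
The lists can be chosen so that every nonconstant Fourier coefficient of every $\omega_{v,\alpha,\beta}$ has absolute value at most $2^{-Q/10}$, and $(a,b,u)$ is admissible with probability at least $0.99$ under $\PP_m$.
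\end{lem}
We fix such lists from now on.

\textbf{The outer function.}
The next lemma says that two objective functions can differ at $x$ only as much as their matrices do.

\begin{lem}\label{lem:sep}
If $(a,b,u)$ and $(a',b',u')$ are admissible, then for all $x\in\R^N$,
\[
|\Psi^u(x)-\Psi^{u'}(x)|\le416\,\|A(a,b)x-A(a',b')x\|^2 .
\]
\end{lem}

As a result, a single smooth function serves all admissible triples.

\begin{lem}\label{lem:outer}
There are an absolute constant $L_0$ and a function $f_0:\R^N\times\R^{(2J+1)Q}\to\R$ with $L_0$-Lipschitz gradient such that $f_0(0)-\inf f_0\le13m$, $\|\nabla f_0\|^2=\OO(m)$, and
\[
f_0\big(x,A(a,b)x\big)=\Phi(x)-\Psi^u(x)
\]
for all admissible $(a,b,u)$ and all $x\in\R^N$.
\end{lem}

\section{Lower bound analysis}\label{sec:lower}

We first show that two parties cannot find $u_m$ cheaply. Alice holds $a$ and Bob holds $b$. A \emph{staged protocol} is a deterministic protocol with $m-2$ stages. In each stage the parties first hold a conversation of at most $Q/100$ bits, speaking in an order fixed in advance. Then they simultaneously send each other one message of any length. At the end Alice outputs a vector $o\in\R^{[s]\times[w]}$. The protocol is \emph{short} if it has at most $2^{10^{-6}Qw}$ different transcripts.

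We need to measure what a transcript reveals about individual columns. Fix an order of the columns, and let $\mu$ be the uniform probability measure on $\Xi$. For $a\in X\subseteq\Xi$ and a column $i$, put
\[
\ell_i(a)=2^q\,\PP\big(a'_i=a_i\mid a'_{<i}=a_{<i}\big),\qquad a'\text{ uniform on }X .
\]
Call $i$ \emph{heavy} for $(a,X)$ if $\ell_i(a)>2^{q/100}$, and let $H(a,X)$ be the number of heavy columns. A set of $s$ columns is \emph{fresh} for $(a,X)$ if at most $s/100$ of them are heavy.

\begin{lem}\label{lem:heavy}
Let $a$ be uniform on a nonempty set $X\subseteq\Xi$.
\begin{itemize}
\item[(a)] $\E\,2^{qH(a,X)/100}\le2^N/\mu(X)$.
\item[(b)] For every set $I$ of $s$ columns and every $\zeta\in\{\pm1\}^Q$, the probability that $I$ is fresh for $(a,X)$ and $a_I=\zeta$ is at most $2^{-0.97Q}$.
\end{itemize}
\end{lem}

Fix a staged protocol and append an empty stage $m-1$. For $0\le k\le m-1$, the \emph{record} $\Pi_k$ consists of all messages of the first $k$ stages together with $(a_{I_v},b_{I_v})$ for $v\le k$. For fixed $u_1,\dots,u_k$, the inputs with a given record form a product set $X_k\times Y_k$. The density (\ref{density}) of $\PP_j$ is constant on this set when $j\le k$. Hence
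\begin{equation}\label{uniform}
\text{for $j\le k$, under $\PP_j$ and given $(u,\Pi_k)$, the pair $(a,b)$ is uniform on $X_k\times Y_k$.}
\end{equation}
For $k\in[m]$, let $\Gamma_k$ be the event that, for every $v\le k$, the set $I_v$ is fresh for both $(a,X_{v-1})$ and $(b,Y_{v-1})$. Call an event \emph{$k$-simple} if, for each value of $(u,\Pi_{k-1})$, its restriction to $X_{k-1}\times Y_{k-1}$ is a disjoint union of at most $2^{Q/100}$ product sets. The next lemma shows that such events cannot detect the $k$-th pointer.

\begin{lem}\label{lem:switch}
Let $\tau=2^{-0.06Q}$. For every $k\in[m]$ and every $k$-simple event $E$,
\[
|\PP_k(\Gamma_k\cap E)-\PP_{k-1}(\Gamma_k\cap E)|\le\tau .
\]
\end{lem}

Applying this to one pointer after another gives the two-party bound.

\begin{lem}\label{lem:twoparty}
The output of every short staged protocol satisfies $\PP_m(\|o-e_{u_m}\|^2<\kappa)\le0.01$.
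\end{lem}

We can now prove the main result.

\begin{thm}\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $C$ with the following property. Suppose that $C_f\ge L_f\Delta$, and let $R$ be an integer with
\begin{equation}\label{range}
1\le R\le cT,\qquad CR\log^2(2R)\le d\le p .
\end{equation}
Then there is a function $f$ satisfying Assumption \ref{ass:obj}(a) such that, on every network satisfying Assumption \ref{ass:net}, every $K$-round protocol that is $\epsilon$-accurate for $f$ obeys the following bounds.
\begin{itemize}
\item[(a)] $K\ge D$.
\item[(b)] If $K\le DR$, then the load is at least $\dfrac{c\,dp}{\nu\log^3(2R)}$.
\item[(c)] If all messages have $B$ bits, then $K\ge\dfrac{c\,Rp}{\nu B\log(2R)}$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Parameters.} Take the least $J\ge1$ with $m\ge R+2$. Then $m\le5R$ and $J=\OO(\log(2R))$. Set
\[
w=\Big\lfloor\frac d{2(2J+1)s}\Big\rfloor,\qquad q=\Big\lfloor\frac p{2(2J+1)s}\Big\rfloor .
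\]
For $C$ large, (\ref{params}) holds. Moreover $N\le d$, $N+(2J+1)Q\le p$, and
\begin{equation}\label{sizes}
Q=\Omega\big(p/\log(2R)\big),\qquad Qw=\Omega\big(dp/\log^3(2R)\big).
\end{equation}
We let $f_0$ ignore the surplus coordinates of $\R^p$, and we pad all matrices with zeros. Define
\[
f(y)=\frac{L_f\lambda^2}{L_0}f_0(y/\lambda),\qquad\lambda=\frac{34L_0\epsilon}{c_0L_f\sqrt{C_g}} .
\]
By Lemma \ref{lem:outer}, $\nabla f$ is $L_f$-Lipschitz, $f(0)-\inf f=\OO(\Delta R/T)$, and $\|\nabla f\|^2=\OO(L_f\Delta R/T)$. So Assumption \ref{ass:obj}(a) holds for $c$ small.

\emph{Inputs.} Given $(a,b)$, let
\[
A_j=\frac{\sqrt{C_g}}{17}\begin{pmatrix}\mathbf I_N\\ \hat A_j\end{pmatrix},\qquad
\hat A_j=\begin{cases}\frac n{2|\mathcal V_1|}A(a),&j\in\mathcal V_1,\\[2pt] \frac n{2|\mathcal V_2|}A(b),&j\in\mathcal V_2,\\[2pt] 0,&\text{otherwise.}\end{cases}
\]
Here $A(a)$ or $A(b)$ is replaced by $0$ if its norm exceeds $8$. Then $\|\hat A_j\|\le16$, so Assumption \ref{ass:obj}(b) always holds.

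Suppose that $(a,b,u)$ is admissible, and let $x'$ consist of the first $N$ coordinates of $\sqrt{C_g}\,x/(17\lambda)$. Since $\frac1n\sum_j\hat A_j=A(a,b)$, Lemma \ref{lem:outer} gives
\[
\|\nabla h(x)\|=\frac{2\epsilon}{c_0}\|\nabla(\Phi-\Psi^u)(x')\| .
\]
By Lemma \ref{lem:tree}(b), $\|\nabla h(x)\|\le\epsilon$ implies that $o:=x'_{r(m)}/\rho_J$ satisfies $\|o-e_{u_m}\|^2<\kappa$. Apply this to the output of one agent of $\mathcal V_1$. By Lemma \ref{lem:code} and averaging, we can fix the random string so that
\[
\PP_m(\|o-e_{u_m}\|^2<\kappa)\ge0.99\cdot\tfrac23>0.01 .
\]
By Lemma \ref{lem:twoparty}, no short staged protocol computes $o$.

\emph{Simulation.} Call the messages on links leaving $\mathcal V_1$ or $\mathcal V_2$ \emph{boundary messages}. Agents outside both sets have public inputs. Given the boundary messages up to round $t$, Alice can therefore compute the states after round $t$ of all agents outside $\mathcal V_2$, and Bob can do the same outside $\mathcal V_1$. A message that leaves $\mathcal V_2$ after round $t$ cannot influence $\mathcal V_1$ before the end of round $t+D$. So Alice can also compute the messages that leave $\mathcal V_1$ in rounds $t+1,\dots,t+D$. The same holds for Bob and $\mathcal V_2$.

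If $K<D$, Alice computes $o$ without any communication. This is impossible, which proves (a).

If $K\le DR$, the parties obtain all boundary messages in at most $R\le m-2$ simultaneous exchanges, each covering $D$ rounds. For load $S$ this is a staged protocol with at most $2^{\nu S}$ transcripts. It is not short, so $\nu S>10^{-6}Qw$. Together with (\ref{sizes}) this proves (b).

Finally, suppose that all messages have $B$ bits and $\nu BK\le RQ/100$. The parties announce the boundary messages round by round, and we cut this conversation into $R$ pieces of at most $Q/100$ bits. The result is a staged protocol with empty simultaneous messages. It is short because $RQ/100\le10^{-6}Qw$. This is impossible, so $\nu BK>RQ/100$, and (c) follows from (\ref{sizes}).
\end{proof}

On a ring, take $R=\lfloor cT\rfloor$ with $T\ge1/c$ and $CT\log^2(2T)\le d\le p$. Theorems \ref{thm:upper} and \ref{thm:lower} then locate a threshold at order $nT$ rounds, up to an absolute constant. Above the threshold, load $\tilde\OO(Tp)$ suffices. From order $n$ rounds up to the threshold, the optimal load is $dp$ up to logarithmic factors. The condition on $d$ cannot be weakened much, because for $d\le T$ the bound $\tilde\OO(dp)$ for the Jacobian protocol is already no larger than the bound $\tilde\OO(Tp)$ for the vector protocol.

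\section{Compressed communication on rings}\label{sec:ring}

Consider a ring of $n\ge3$ agents whose messages have $B\ge1$ bits. Let $K^*$ be the least $K$ such that every $f$ satisfying Assumption \ref{ass:obj}(a) has an $\epsilon$-accurate $K$-round protocol.

\begin{thm}\label{thm:ring}
Suppose that $C_f\ge L_f\Delta$, $d\le p$, and both $T$ and $d$ exceed a sufficiently large absolute constant. Put
\[
K_0=\min\Big\{T\Big(n+\frac pB\Big),\ n+\frac{dp}B\Big\}.
\]
Then $K^*=\Omega(K_0/\log^3T)$ and $K^*=\OO(K_0\log(npT))$.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $D\ge n/8$, $\nu=4$, and the largest $R$ that satisfies (\ref{range}). Then $R=\Omega(\min\{T,d\}/\log^2T)$ and $\log(2R)=\OO(\log T)$. Parts (a) and (c) give
\begin{equation}\label{ac}
K^*=\Omega\Big(n+\frac{p\min\{T,d\}}{B\log^3T}\Big).
\end{equation}
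This proves the claim for $d\le T$. Let $d>T$. If $K^*>DR$, then $K^*=\Omega(nT/\log^2T)$, and (\ref{ac}) gives $K^*=\Omega(T(n+p/B)/\log^3T)$. Otherwise part (b) gives $K^*B=\Omega(dp/\log^3T)$, and (\ref{ac}) gives $K^*=\Omega((n+dp/B)/\log^3T)$.
\end{proof}

Throughout the range $p/n\le B\le dp/(nT)$ we have $nT\le K_0\le2nT$. The bandwidth can thus grow by a factor $d/T$ while the optimal number of rounds changes only by logarithmic factors.

Theorem \ref{thm:lower} can also be read as a limit on convergence rates. Any finite-precision implementation of CD-ASCGD, with any compressors, is a protocol in our sense, and each agent may output a uniformly chosen iterate. Let $K\ge D$ and $R=\lceil K/D\rceil$, and choose $\epsilon$ so that $R=cT$. Suppose that $C_f\ge L_f\Delta$, that $CR\log^2(2R)\le d\le p$, and that the load is below the bound in Theorem \ref{thm:lower}(b). Then the method is not $\epsilon$-accurate, so for some instance and some agent $i$,
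\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\ge\frac{\epsilon^2}3=\Omega\Big(\frac{D\,C_gL_f\Delta}K\Big).
\]
On a ring, Algorithm \ref{alg:vec} reaches squared gradient norm of this order in $\OO(K)$ rounds without sending any Jacobian.

The results have three limitations. The hard instances are noiseless, so they say nothing about the sampling term of order $K^{-1/2}$ in \cite{zhao2022}. The hard outer function is nonconvex, so the lower bounds do not cover least squares. The matching upper bounds are proved only for problem (\ref{model}) with $d\le p$.

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:tree}}
\begin{proof}
(a) Induction on (\ref{recursion}) gives $0\le Z_v\le M_j-\rho_j$ and $0\le\Psi_v\le M_j$. Also
\[
M_j=2^{j+1}\sum_{i=0}^j2^{-i/4}\le13\cdot2^j .
\]
Each profile is a fixed smooth function of $t_v$ that vanishes for $t_v\ge10$. At height $j$ its gradient in $x$ therefore has norm $\OO(\rho_j^{-1})$, and its Hessian has norm $\OO(\rho_j^{-2})$, in every dimension.

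Let $G_j$ and $H_j$ be the suprema of $\|\nabla\Psi_v\|$ and $\|\nabla^2\Psi_v\|$ over $x$ and over nodes of height $j$. They are $\OO(1)$ for $j\le1$. Let $j\ge2$. On the open set $\{t_{v_0}>2\kappa\}$ we have $Z_v=\Psi_{v_0}$. On the open set $\{t_{v_0}<2\kappa\}$ we have $\Psi_{v_0}=\rho_{j-1}\sigma_{v_0}+M_{j-1}-\rho_{j-1}$. So on these two sets, respectively,
\[
\Psi_v=(1-\theta_v)\Psi_{v_0}+Y\qquad\text{and}\qquad\Psi_v=(1-\theta_v)\gamma_{v_0}\Psi_{v_1}+Y .
\]
In each case $Y$ is a sum of $\OO(1)$ products of at most four profiles of $v,v_0,v_1$, with coefficients $\OO(2^j)$. Only one child function appears, and its multiplier lies in $[0,1]$. The union of the two sets is dense and $\Psi_v$ is $C^\infty$, so
\[
G_j\le G_{j-1}+\OO(2^j/\rho_j),\qquad H_j\le H_{j-1}+\OO(G_{j-1}/\rho_j+2^j/\rho_j^2).
\]
Hence $G_j=\OO(2^{j/4})$ and $H_j\le H_{j-1}+\OO(2^{-j/2})$. Summing gives $H_J=\OO(1)$.

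(b) Regard $\Psi_v$ as a function of independent variables $t_k$, where $k$ runs over the subtree of $v$, and write $\partial_k=\partial/\partial t_k$. We prove three facts by induction on the height.

\emph{First, $\partial_k\Psi_v\le0$ for all $k$.} This is clear for a leaf. For an internal node, with primes denoting derivatives in $t_v$,
\begin{equation}\label{own}
\partial_v\Psi_v=\rho_j\sigma_v'+\theta_v'(M_j-\rho_j-Z_v)+(1-\theta_v)\rho_j\gamma_{v_0}\gamma_{v_1}\pi_v',
\end{equation}
and all three terms are nonpositive. For $k\ne v$, note that $Z_v$ is a sum of products of nonnegative nonincreasing functions.

\emph{Second, at any point, no two nodes $k$ with $\partial_k\Psi_v\ne0$ share a register.} The nodes $v,v_0,v_1$ have distinct registers, which no deeper node uses. If $t_{v_0}\le2\kappa$, then $\theta_{v_0}=1$ and the derivatives for the proper descendants of $v_0$ vanish. If $t_{v_0}>2\kappa$, then $\gamma_{v_0}=0$ and those for the proper descendants of $v_1$ vanish. For the proper descendants of the remaining child, $\partial_k\Psi_v$ is a multiple of the derivative of that child's function, and the induction hypothesis applies.

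\emph{Third, if $t_v\ge\kappa$ and all $t_k\le9$, then some $k$ has $t_k\ge\kappa$ and $-\partial_k\Psi_v\ge c_1\rho(k)$.} Here $c_1>0$ is an absolute lower bound for $-\sigma'$ on $[\kappa,3\kappa]$ and for $-\pi'$ on $[\kappa,9]$. For a leaf take $k=v$. For an internal node with $t_v\le3\kappa$, take $k=v$ and use the first term of (\ref{own}). Otherwise $\theta_v=0$, and there are three cases.
\begin{itemize}
\item If $t_{v_0}\ge\kappa$, take the node $k$ provided for $v_0$. By monotonicity, $-\partial_k\Psi_v\ge-\partial_k\Psi_{v_0}$.
\item If $t_{v_0}<\kappa\le t_{v_1}$, then $\gamma_{v_0}=1$, and the node provided for $v_1$ works in the same way.
\item If $t_{v_0},t_{v_1}<\kappa$, then $\gamma_{v_0}=\gamma_{v_1}=1$. Take $k=v$ and use the last term of (\ref{own}).
\end{itemize}

Now consider a register $r$ and write $\rho=\rho(r)$. We have
\[
-\nabla_r\Psi^u=\sum_{k:\,r(k)=r}(-\partial_k\Psi_m)\,\frac2\rho\Big(\frac{x_r}\rho-e_{u_k}\Big).
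\]
The vector $\nabla_r\Phi$ is a nonnegative multiple of $x_r$, and it vanishes unless $\|x_r\|>\rho$. In that case $\langle x_r,x_r/\rho-e_{u_k}\rangle\ge0$. By the first fact, $\langle\nabla_r\Phi,-\nabla_r\Psi^u\rangle\ge0$, and so
\[
\|\nabla_r(\Phi-\Psi^u)\|\ge\max\{\|\nabla_r\Phi\|,\|\nabla_r\Psi^u\|\}.
\]
If $\|x_r\|\ge2\rho(r)$ for some $r$, then $\|\nabla_r\Phi\|=1$. Otherwise all $t_k\le9$. Take the node $k$ that the third fact provides for the root. By the second fact it is the only node that contributes to its register, so $\|\nabla_{r(k)}\Psi^u\|\ge2c_1\sqrt\kappa$. Thus $c_0=\min\{1,2c_1\sqrt\kappa\}$ works.
\end{proof}

\textbf{Proof of Lemma \ref{lem:code}}
\begin{proof}
Draw all entries of all lists independently and uniformly. Since $q\ge10^7$, the number of labels is $mw^{2s}\le q^{3s}\le2^{Q/100}$.

A nonconstant Fourier coefficient of $\omega_{v,\alpha,\beta}$ is an average of $2^{Q/4}$ independent signs. By Hoeffding's inequality, it exceeds $2^{-Q/10}$ in absolute value with probability at most $2\exp(-2^{Q/20-1})$. There are at most $2^{1.01Q}$ such coefficients in total, so the first property fails with probability less than $0.01$.

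Next, draw $(a,b,u)$ from $\PP_m$ with these random lists. Condition (ii) always holds.

Each of $a$ and $b$ is uniform on $\Xi$, because (\ref{density}) depends only on $a\odot b$. The norm of a $q\times w$ matrix is at most twice the maximum of its bilinear form over two $\frac14$-nets of the unit spheres, and each net can be taken of size at most $9^q$. By Hoeffding's inequality, a random sign matrix thus has norm above $8\sqrt q$ with probability at most $81^qe^{-8q}\le e^{-3q}$. So (i) fails with probability at most $2(2J+1)se^{-3q}$.

Given $u$, the pair $(a,b)$ is independent of every list $\mathcal C_{v,\alpha,\beta}$ with $(\alpha,\beta)\ne(u_v,u_{v+1})$. An entry of such a list is within distance $Q/8$ of $z_{v,\alpha}$ with probability at most $e^{-9Q/32}\le2^{-0.4Q}$. So (iii) fails with probability at most $2^{(0.01+0.25-0.4)Q}$.

By (\ref{params}), these two failure probabilities sum to less than $10^{-4}$. By Markov's inequality, the lists violate the second property with probability at most $0.01$. Hence some lists have both properties.
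\end{proof}

\textbf{Proof of Lemma \ref{lem:sep}}
\begin{proof}
In this proof, primes mark the quantities of the second triple. Put $A=A(a,b)$, $A'=A(a',b')$ and $\eta=\|(A-A')x\|$. By (i), $\|A-A'\|\le16$.

Suppose that $(u_v,u_{v+1})\ne(u'_v,u'_{v+1})$ and $t_v<4\kappa$. By (ii) for the first triple and (iii) for the second, the words $z_{v,u_v}$ and $z'_{v,u_v}$ differ in at least $Q/8$ positions. Let $e\in\R^N$ equal $e_{u_v}$ in register $r(v)$ and zero elsewhere. In the $Q$ rows of that register, an entry of $Ae$ is $0$ where $z_{v,u_v}=-1$ and is $\pm Q^{-1/2}$ where $z_{v,u_v}=1$. The same holds for $A'e$ and $z'_{v,u_v}$. Hence $\|(A-A')e\|^2\ge1/8$. Since both matrices are block diagonal,
\[
\eta\ge\rho(v)\big(8^{-1/2}-16\sqrt{4\kappa}\big)\ge\rho(v)/4 .
\]
By symmetry, the same bound holds with $t'_v<4\kappa$ in place of $t_v<4\kappa$.

Call $v$ \emph{resolved} if $\rho(v)>4\eta$. For a resolved node, either $t_v,t'_v\ge4\kappa$ or $(u_v,u_{v+1})=(u'_v,u'_{v+1})$. In both cases
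\begin{equation}\label{resolved}
(\gamma_v,\theta_v,\sigma_v)=(\gamma'_v,\theta'_v,\sigma'_v),\qquad\text{and}\qquad\gamma_v>0\ \Longrightarrow\ (u_v,u_{v+1})=(u'_v,u'_{v+1}).
\end{equation}
Call $v$ \emph{anchored} if the first leaf of its subtree has the same address in both routes. The root is anchored. Put $\delta_v=|\Psi_v(x)-\Psi'_v(x)|$.

Let $v$ be anchored and let its children be resolved, so that $v$ is resolved too. We claim that some anchored child $k$ has $\delta_v\le\delta_k$.
\begin{itemize}
\item If $\gamma_{v_0}=0$, then $Z_v=\Psi_{v_0}$ and $Z'_v=\Psi'_{v_0}$. Take $k=v_0$.
\item If $\gamma_{v_0}>0$, then $t_{v_0}=t'_{v_0}$ and $\theta_{v_0}=1$, so $\Psi_{v_0}=\Psi'_{v_0}$. By (\ref{postorder}) and (\ref{resolved}), the node $v_1$ is anchored and $\gamma_{v_1}\pi_v=\gamma'_{v_1}\pi'_v$. Take $k=v_1$.
\end{itemize}

Descend from the root using this claim. If $4\eta<1$, all nodes are resolved. We then reach an anchored leaf, so $\delta_m=0$. Otherwise let $j\le J$ be the largest height with $\rho_j\le4\eta$. We reach a node of height at most $j+1$, and Lemma \ref{lem:tree}(a) gives
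\[
\delta_m\le26\cdot2^j\le26\rho_j^2\le416\eta^2 .\qedhere
\]
\end{proof}

\textbf{Proof of Lemma \ref{lem:outer}}
\begin{proof}
With $(a,b,u)$ ranging over the finitely many admissible triples, define
\begin{align*}
F_-(x,y)&=\max\Big\{0,\ \max_{(a,b,u)}\big[\Psi^u(x)-832\|y-A(a,b)x\|^2\big]\Big\},\\
F_+(x,y)&=\min\Big\{13m,\ \min_{(a,b,u)}\big[\Psi^u(x)+832\|y-A(a,b)x\|^2\big]\Big\}.
\end{align*}
We have $0\le\Psi^u\le13m$ and $\|Ax-A'x\|^2\le2\|y-Ax\|^2+2\|y-A'x\|^2$. So Lemma \ref{lem:sep} gives $F_-\le F_+$. At a point $(x,A(a,b)x)$ with $(a,b,u)$ admissible we also have $F_+\le\Psi^u(x)\le F_-$, so both functions equal $\Psi^u(x)$ there.

By Lemma \ref{lem:tree}(a) and (i), all functions in square brackets have Hessians bounded in norm by an absolute constant $C_1$. Hence $F_-+\frac{C_1}2\|\cdot\|^2$ is convex and $F_+-\frac{C_1}2\|\cdot\|^2$ is concave. We insert a smooth function between $F_-$ and $F_+$ by taking a convex envelope, as in \cite{azagra2018}.

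Put $V=F_++\frac{C_1}2\|\cdot\|^2$. Let $W(\zeta)$ be the infimum of $\sum_i\lambda_iV(\zeta_i)$ over all convex combinations $\zeta=\sum_i\lambda_i\zeta_i$. Then $W$ is convex and $F_-+\frac{C_1}2\|\cdot\|^2\le W\le V$. Since $V-C_1\|\cdot\|^2$ is concave,
\[
V(\zeta+\xi)+V(\zeta-\xi)-2V(\zeta)\le2C_1\|\xi\|^2\qquad\text{for all }\zeta,\xi .
\]
Translating all the points $\zeta_i$ by $\pm\xi$ shows that $W$ satisfies the same inequality. So the continuous function $F=W-\frac{C_1}2\|\cdot\|^2$ satisfies $F_-\le F\le F_+$ and
\[
|F(\zeta+\xi)+F(\zeta-\xi)-2F(\zeta)|\le C_1\|\xi\|^2 .
\]
Its mollifications therefore have Hessians bounded by $C_1$. In the limit, $F$ has a $C_1$-Lipschitz gradient. Since $0\le F\le13m$, we get $\|\nabla F\|^2\le26C_1m$. The function $f_0(x,y)=\Phi(x)-F(x,y)$ has all the stated properties, with $L_0=C_1+1$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:heavy}}
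\begin{proof}
(a) By the chain rule, $\prod_i\ell_i(a)=1/\mu(X)$. Thus
\[
2^{qH(a,X)/100}\le\prod_i\max\{\ell_i(a),1\}\le\frac1{\mu(X)}\prod_i\Big(1+\frac1{\ell_i(a)}\Big).
\]
Since $\E[1/\ell_i(a)\mid a_{<i}]\le1$, the last product has expectation at most $2^N$.

(b) If the event occurs, there is a set $I'\subseteq I$ with $|I'|\ge0.99s$ such that every $i\in I'$ is not heavy and has $a_i=\zeta_i$. Given $a_{<i}$, the event that $a_i=\zeta_i$ and $i$ is not heavy has probability at most $2^{-0.99q}$, by the definition of $\ell_i$. Expose the columns in order and take a union bound over $I'$. The probability is at most $2^s\,2^{-0.99^2Q}\le2^{-0.97Q}$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:switch}}
\begin{proof}
Write $\omega=\omega_{k,u_k,u_{k+1}}$. By (\ref{density}), the difference to be bounded is the expectation under $\PP_{k-1}$ of
\[
\mathbf 1_{\Gamma_k\cap E}\,\big(\omega(a_{I_k}\odot b_{I_k})-1\big).
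\]
Condition on $(u,\Pi_{k-1})$. By (\ref{uniform}), $a$ and $b$ are then independent and uniform on $X_{k-1}$ and $Y_{k-1}$. The conditioning fixes all earlier records, so $\Gamma_k$ is the intersection of a condition on $a$ and a condition on $b$. Hence $\Gamma_k\cap E$ is a disjoint union of at most $2^{Q/100}$ product sets $X'\times Y'$, on each of which $I_k$ is fresh for both parties.

For one such set, define under the conditional law
\[
\phi(\zeta)=2^Q\,\PP(a\in X',\,a_{I_k}=\zeta),\qquad\psi(\zeta)=2^Q\,\PP(b\in Y',\,b_{I_k}=\zeta).
\]
By Lemma \ref{lem:heavy}(b), both functions take values in $[0,2^{0.03Q}]$. Their means over a uniform $\zeta$ are at most $1$, so their mean squares are at most $2^{0.03Q}$. With $\zeta,\zeta'$ independent and uniform, the contribution of $X'\times Y'$ is
\[
\E\big[\phi(\zeta)\psi(\zeta')(\omega(\zeta\odot\zeta')-1)\big]=\sum_{\emptyset\ne U\subseteq[Q]}\hat\omega(U)\hat\phi(U)\hat\psi(U).
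\]
By Lemma \ref{lem:code}, the Cauchy--Schwarz inequality and Parseval's identity, this is at most $2^{-0.1Q}2^{0.03Q}$ in absolute value. Summing over the product sets and averaging over $(u,\Pi_{k-1})$ gives the bound $\tau$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:twoparty}}
\begin{proof}
Fix $1\le k\le m-1$, and let $E_A$ be the event that $I_{k+1}$ is not fresh for $(a,X_k)$. We first bound $\PP_{k-1}(E_A)$.

Given $u$, the record $\Pi_k$ takes at most $2^{10^{-6}Qw+2mQ}$ values. Under $\PP_{k-1}$, each value has conditional probability at most $2^{mQ}\mu(X_k)\mu(Y_k)$. By (\ref{uniform}), Lemma \ref{lem:heavy}(a) and $N\le mQ$, the expectation of $2^{qH(a,X_k)/100}$ under $\PP_{k-1}$ is at most $2^{10^{-6}Qw+4mQ}$. Markov's inequality and $w\ge10^7m$ give
\[
\PP_{k-1}\big(H(a,X_k)>sw/2000\big)\le2^{4mQ-4\cdot10^{-6}Qw}\le2^{-Q}.
\]
The set of heavy columns for $(a,X_k)$ is determined by $(a,b,u_1,\dots,u_k)$. Under $\PP_{k-1}$, the address $u_{k+1}$ is independent of $(a,b)$ given $u_1,\dots,u_k$. Its entries are then independent, and each is uniform on at least $w/2$ values. If $H(a,X_k)\le sw/2000$, the number of heavy columns in $I_{k+1}$ is therefore a sum of independent indicators with total mean at most $s/1000$. By the Chernoff bound, it exceeds $s/100$ with probability at most $(e/10)^{s/100}\le2^{-J-10}$. Hence
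\[
\PP_{k-1}(E_A)\le\xi:=2^{-Q}+2^{-J-10}.
\]

The event $E_A$ is $k$-simple. Indeed, given $(u,\Pi_{k-1})$, the conversation of stage $k$ splits $X_{k-1}\times Y_{k-1}$ into at most $2^{Q/100}$ product sets. Within one of them, $X_k$ consists of those inputs of Alice that agree with $a$ on $I_k$ and produce the same simultaneous message. So there $X_k$ and $E_A$ depend on $a$ alone.

Lemma \ref{lem:switch} now gives $\PP_k(\Gamma_k\cap E_A)\le\xi+\tau$, and the same bound holds for Bob. Applying Lemma \ref{lem:switch} once more, with index $k+1$ and the sure event, we obtain
\[
\PP_{k+1}(\Gamma_{k+1})\ge\PP_k(\Gamma_{k+1})-\tau\ge\PP_k(\Gamma_k)-2\xi-3\tau .
\]
Since $X_0=Y_0=\Xi$, no column is heavy at the start, and $\PP_1(\Gamma_1)=1$. Therefore $\PP_m(\Gamma_m)\ge1-m(2\xi+3\tau)$.

Let $E$ be the event $\|o-e_{u_m}\|^2<\kappa$. It is determined by $(u,\Pi_{m-2},a)$, so it is both $m$-simple and $(m-1)$-simple. Using Lemma \ref{lem:switch} twice and $\Gamma_m\subseteq\Gamma_{m-1}$,
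\[
\PP_m(\Gamma_m\cap E)\le\PP_{m-1}(\Gamma_{m-1}\cap E)+\tau\le\PP_{m-2}(E)+2\tau .
\]
Under $\PP_{m-2}$, the address $u_m$ is independent of $o$ given $u_1,\dots,u_{m-1}$. If two addresses $\alpha,\beta$ satisfy $\|o-e_\alpha\|^2<\kappa$ and $\|o-e_\beta\|^2<\kappa$, then $\|e_\alpha-e_\beta\|^2<4\kappa$, so they agree in at least $s/2$ entries. Hence $\PP_{m-2}(E)\le2^s(2/w)^{s/2}$. Altogether,
\[
\PP_m(E)\le m(2\xi+3\tau)+2\tau+(8/w)^{s/2}\le0.01,
\]
because $2m\,2^{-J-10}\le1/256$ and $Q\ge w\ge10^7m$.
\end{proof}

\end{document}
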